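# Karush–Kuhn–Tucker Systems: Superlinear Convergence under Weak Noncriticality, and Why No Weaker Condition on the Linearization Suffices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov proved local superlinear convergence of an active-set Newton method for Karush–Kuhn–Tucker (KKT) systems under weak regularity and an error bound. For a modified method, we remove the error bound and relax weak regularity to a condition that we call weak noncriticality. This condition is also strictly weaker than noncriticality of the multiplier. It involves no constraint qualification, and it allows nonisolated solutions and the failure of every Hölderian error bound for the KKT system.

The method solves one linear system per iteration. For smooth data and every starting point close enough to a weakly noncritical solution, it restarts at most as many times as there are degenerate constraints, and converges Q-superlinearly to a nearby solution. The rate is Q-quadratic if the derivatives are locally Lipschitzian.

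We also prove a converse. Given a linearization that is not weakly noncritical, and any method that evaluates the data and their derivatives at boundedly many points per iteration, there is a $C^\infty$ problem with this linearization on which the method is not locally superlinear. This includes randomized methods.

**Key words.** KKT system, critical multiplier, error bound, active constraints, Newton method, lower bound.

**AMS subject classifications.** 90C30, 90C33, 65K05.

## 1 Introduction

The subject of this paper is the *Karush–Kuhn–Tucker* (KKT) *system*

$$
\Psi(x,\mu):=\Phi(x)-(G'(x))^{\mathrm T}\mu=0,\qquad \mu\ge0,\quad G(x)\ge0,\quad\langle\mu,G(x)\rangle=0, \tag{1.1}
$$

in the unknown $z=(x,\mu)\in\mathbf R^n\times\mathbf R^m$. It is the primal-dual form of the variational inequality defined by $\Phi$ and the constraints $G(x)\ge0$. When $\Phi=f'$, it describes the stationary points and multipliers for minimizing $f$ under these constraints.

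Throughout, $\Phi:\mathbf R^n\to\mathbf R^n$ is of class $C^1$ and $G:\mathbf R^n\to\mathbf R^m$ is of class $C^2$. We speak of the *Lipschitzian case* when $\Phi'$ and $G''$ are also locally Lipschitzian.

Izmailov and Solodov [13, Theorem 4.1] showed that an active-set Newton method for (1.1) converges locally superlinearly, for almost all values of its parameters, under two hypotheses. One is *weak regularity* of the solution. The other is a square-root error bound, which serves to identify the active constraints and forces the solution to be isolated. Later methods admit nonunique multipliers under second-order sufficiency [10] or, more generally, noncriticality [6, 11]. Both conditions imply a Lipschitzian error bound. Feng, Ding and Li [9] avoid error bounds, but they need a constraint qualification, a second-order condition and a threshold suited to the solution.

Weak regularity, noncriticality and the usual second-order conditions depend only on the linearization of (1.1) at the solution. We determine the weakest condition of this kind under which local superlinear convergence can be guaranteed. It is *weak noncriticality* (Definition 2.1).

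- **Sufficiency** (Theorem 4.1). A deterministic method with no problem-dependent parameters and one linear system per iteration converges Q-superlinearly from a full neighborhood of any weakly noncritical solution. The limit is a nearby solution. In the Lipschitzian case the rate is Q-quadratic, and the residual falls below $\varepsilon$ after $O(\log\log(1/\varepsilon))$ iterations, uniformly over the neighborhood. Under the hypotheses of [13], the method never restarts and converges to the given solution.
- **Necessity** (Theorem 5.1). If a linearization is not weakly noncritical, then no method based on pointwise evaluations is locally superlinear on all $C^\infty$ problems with this linearization. This remains true for methods that use randomization, derivatives of all orders and arbitrarily hard subproblems.

Section 2 compares the regularity conditions. Section 3 studies a Newton-type iteration for a fixed guess of the active sets, and Section 4 builds the algorithm from it. Section 5 proves the converse. Section 6 discusses related methods.

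Our notation is as follows. Vector norms are Euclidean, matrix norms are spectral, and $E$ is the identity matrix. For an index set $P$, we write $|P|$ for its cardinality, $y_P$ for the corresponding subvector of $y$, and $D_P$ for the corresponding rows of a matrix $D$. Minima of vectors are componentwise. The solution set of (1.1) is $Z$.

## 2 Regularity Conditions and Error Bounds

We first recall the known conditions, and then introduce the new one. For a solution $\bar z=(\bar x,\bar\mu)$, put

$$
I=\{i\mid G_i(\bar x)=0\},\quad N=\{1,\dots,m\}\setminus I,\quad I_+=\{i\in I\mid\bar\mu_i>0\},\quad I_0=I\setminus I_+,
$$

$$
H=\frac{\partial\Psi}{\partial x}(\bar z),\qquad D=G'(\bar x).
$$

We call $(H,D,I_+,I_0,N)$ the *linearization* of (1.1) at $\bar z$. The natural residual $R(z)=(\Psi(z),\min\{\mu,G(x)\})$ vanishes exactly on $Z$. Its directional derivative at $\bar z$ vanishes exactly on the cone

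$$
Q=\{(\xi,\eta)\mid H\xi=D^{\mathrm T}\eta,\ \ D_{I_+}\xi=0,\ \ \min\{\eta_{I_0},D_{I_0}\xi\}=0,\ \ \eta_N=0\}.
$$

The following conditions depend only on the linearization.

- *Semistability* [3]: $Q=\{0\}$.
- *Noncriticality* (see [14]): $\xi=0$ for all $(\xi,\eta)\in Q$.
- The *second-order condition* (SOC): $\langle H\xi,\xi\rangle\ne0$ for all $\xi\in\ker D_I\setminus\{0\}$.
- *Weak regularity* [13]: for some $|I_0|\times|I_0|$ matrices $A$ and $B$, the following matrix is nonsingular:

$$
\begin{pmatrix}H&-D_{I_0}^{\mathrm T}&-D_{I_+}^{\mathrm T}\\ AD_{I_0}&B&0\\ D_{I_+}&0&0\end{pmatrix}. \tag{2.1}
$$

The error bound assumed in [13, Theorem 4.1] is $\|z-\bar z\|=O(\|S(z)\|^{1/2})$ as $z\to\bar z$. Here $S$ is obtained from $R$ by replacing each $\min\{a,b\}$ with $2ab-(\min\{0,a+b\})^2$. The absolute value of this expression is at most $6\max\{|a|,|b|\}\,|\min\{a,b\}|$. Hence that bound implies

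$$
\|z-\bar z\|=O(\|R(z)\|^{1/2})\quad\text{as } z\to\bar z. \tag{2.2}
$$

**Definition 2.1** The solution $\bar z$, or its linearization, is *weakly noncritical* if every solution $(\xi,\eta)$ of the linear system

$$
H\xi=D^{\mathrm T}\eta,\qquad D_I\xi=0,\qquad \eta_{I_0\cup N}=0 \tag{2.3}
$$

has $\xi=0$.

The solution set of (2.3) is $Q\cap(-Q)$. Thus noncriticality excludes from $Q$ all rays with nonzero primal part, while weak noncriticality excludes only such lines. For example, if the gradients of the active constraints span $\mathbf R^n$, then $\bar z$ is weakly noncritical whatever $H$ is.

**Proposition 2.1** *Each of weak regularity, noncriticality and SOC implies weak noncriticality. A weakly noncritical solution may violate all three.*

**Proof.** Let $(\xi,\eta)$ satisfy (2.3). Then $(\xi,0,\eta_{I_+})$ lies in the kernel of (2.1) for all $A$ and $B$. Also $(\xi,\eta)\in Q$, and $\langle H\xi,\xi\rangle=\langle\eta,D\xi\rangle=0$. So each of the three conditions gives $\xi=0$. The last assertion is shown by Example 2.2 below. ∎

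The first example shows that the error bound cannot be deleted from [13, Theorem 4.1] without changing the algorithm.

**Example 2.1** Let $n=m=1$, $G(x)=x$ and $\Phi(0)=0$. Then $\bar z=0$ is weakly regular (take $A=1$, $B=0$). It need not be isolated, since each positive zero $x$ of $\Phi$ gives a solution $(x,0)$.

Now take $\Phi(x)=\exp(-1/x^2)$ for $x>0$, and $\Phi(x)=0$ otherwise. This corresponds to a convex program whose only KKT point is $\bar z$. At $(x,0)$ with small $x>0$, the identification rules of [13] declare the constraint inactive. The method of [13] then iterates $x\mapsto x-x^3/2$, which converges sublinearly.

**Example 2.2** Let $n=2$, $m=1$, $G(x)=x_1$ and $\Phi(x)=(x_2,\exp(-1/\|x\|^2))$, with $\Phi(0)=0$. The only solution is $\bar z=0$, and $I_0=\{1\}$. Since $H\xi=(\xi_2,0)$ and $D\xi=\xi_1$, it is weakly noncritical. However, the second row of (2.1) is zero, $((1,0),0)\in Q$, and SOC fails for $\xi=(0,1)$.

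For $t>0$, the points $((t,0),0)$ and $((0,t),t)$ satisfy all of (1.1) except one equation, which they violate by $\exp(-1/t^2)$. Hence no Hölderian error bound holds. The same is true separately for each of the two branches, $\mu=0$ and $G(x)=0$, of the complementarity condition.

Weak noncriticality does give an error bound for an auxiliary smooth system. Put $w(z)=(G(x),\mu)\in\mathbf R^{2m}$. Call $J\subset\{1,\dots,2m\}$ *admissible* if it contains at least one of $i$ and $m+i$ for each $i=1,\dots,m$. For such $J$, define

$$
F_J(z)=(\Psi(z),w_J(z)).
$$

Since $|\min\{a,b\}|\le|a|$ when $b\ge0$, and $(\min\{a,b\})^2\le a^2+b^2$ always, we have

$$
\|R(z)\|\le\|F_J(z)\|\quad\text{whenever } w_j(z)\ge0\ \text{ for all } j\notin J. \tag{2.4}
$$

The set $\bar J=\{j\mid w_j(\bar z)=0\}$ is admissible and has $m+|I_0|$ elements. We write

$$
\bar F(z)=F_{\bar J}(z)=(\Psi(z),G_I(x),\mu_{I_0\cup N}),\qquad K=\{(0,\eta)\mid D^{\mathrm T}\eta=0,\ \eta_{I_0\cup N}=0\}.
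$$

Because $\Psi$ is affine in $\mu$, the mapping $\bar F$ vanishes on $\bar z+K$.

**Proposition 2.2** *The solution $\bar z$ is weakly noncritical if and only if there is $M>0$ such that*

$$
\operatorname{dist}(z,\bar z+K)\le M\|\bar F(z)\|\quad\text{for all } z \text{ near } \bar z. \tag{2.5}
$$

**Proof.** The kernel of $\bar F'(\bar z)$ is the solution set of (2.3). So weak noncriticality means that $\ker\bar F'(\bar z)=K$.

Suppose this holds, and let $\hat z$ be the projection of $z$ onto $\bar z+K$. By continuity of $\bar F'$,

$$
\bar F(z)=\bar F(z)-\bar F(\hat z)=\bar F'(\bar z)(z-\hat z)+o(\|z-\hat z\|)\quad\text{as } z\to\bar z.
$$

Since $z-\hat z\in K^\perp$ and $\bar F'(\bar z)$ is injective on $K^\perp$, (2.5) follows.

Conversely, apply (2.5) to $z=\bar z+tv$ with $v\in\ker\bar F'(\bar z)$ and $t\downarrow0$. This gives $t\operatorname{dist}(v,K)=o(t)$, so $v\in K$. ∎

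Our convergence results hold under either of the following assumptions.

**(A)** The solution $\bar z$ is weakly noncritical.

**(B)** The data are as in the Lipschitzian case, and there is $M>0$ such that $\operatorname{dist}(z,\bar F^{-1}(0))\le M\|\bar F(z)\|$ for all $z$ near $\bar z$.

In the Lipschitzian case, (A) implies (B) by Proposition 2.2. Assumption (B) is not determined by the linearization. It holds, for instance, at every solution when $\Phi$ and $G$ are affine.

## 3 A Newton-Type Iteration for a Fixed Index Set

Without an error bound for (1.1), the residual does not reveal $\bar J$, so we must work with guesses $J$ that may be wrong. This section gives an acceptance test with two properties. Any guess that keeps passing the test yields superlinear convergence to a solution. The correct guess always passes it near $\bar z$.

Let $F=F_J$, $r=\|F(z)\|>0$ and $\Lambda=F'(z)$. We use the Levenberg–Marquardt step $d$ defined by

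$$
(\Lambda^{\mathrm T}\Lambda+rE)\,d=-\Lambda^{\mathrm T}F(z). \tag{3.1}
$$

It minimizes $\|F(z)+\Lambda v\|^2+r\|v\|^2$ over $v$. Therefore

$$
\|F(z)+\Lambda d\|\le\|F(z)+\Lambda v\|+\sqrt r\,\|v\|\quad\text{for all } v. \tag{3.2}
$$

**Algorithm 3.1** (a *run*) Let $J$ be admissible and $F_J(z^0)\ne0$. For $k=0,1,\dots$, do the following.

1. Set $r_k=\|F_J(z^k)\|$. If $r_k=0$, stop.
2. Compute $d^k$ from (3.1) at $z=z^k$.
3. *Accept* the step and set $z^{k+1}=z^k+d^k$ if

$$
\|F_J(z^k+d^k)\|\le\frac{r_k}{2},\qquad \|d^k\|\le\frac{r_k}{\sqrt{r_0}},\qquad w_j(z^k+d^k)\ge0\ \ \forall\,j\notin J. \tag{3.3}
$$

Otherwise *reject* the step and end the run.

A run is *successful* if it rejects no step. By (2.4) and (3.3), the iterates of any run satisfy

$$
r_k\le2^{-k}r_0,\qquad \|z^l-z^k\|\le\frac{2r_k}{\sqrt{r_0}}\ \ (l\ge k),\qquad \|R(z^k)\|\le r_k\ \ (k\ge1). \tag{3.4}
$$

In particular, they stay within distance $2\sqrt{r_0}$ of $z^0$.

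Convergence of Levenberg–Marquardt methods under error bounds goes back to Yamashita and Fukushima [18]. The next lemma is a pointwise form of the singular value argument of Fan and Yuan [8]. Given $c>0$, call $z$ *$c$-regular* for $F$ if

- $r=\|F(z)\|>0$ and $\operatorname{dist}(z,F^{-1}(0))\le cr$, and
- each singular value of $F'(z)$ is at most $cr$ or at least $1/c$.

**Lemma 3.1** *Let $z$ be $c$-regular for $F$, and put $\theta=\max\{\|F'(y)-F'(z)\|\mid\|y-z\|\le cr\}$. Then the step (3.1) satisfies*

$$
\|d\|\le cr,\qquad \|F(z+d)\|\le(c^2r+2c\theta)\,r.
$$

**Proof.** Each singular value $\sigma$ of $\Lambda$ satisfies $\sigma/(\sigma^2+r)\le c$. Hence the matrices $(\Lambda^{\mathrm T}\Lambda+rE)^{-1}\Lambda^{\mathrm T}$ and $(\Lambda\Lambda^{\mathrm T}+rE)^{-1}\Lambda$ have norm at most $c$. This gives $\|d\|\le cr$.

Let $\hat z$ be a zero of $F$ nearest to $z$. Then $F(z)=\Lambda(z-\hat z)+e$ with $\|e\|\le\theta cr$. Since $\|r(\Lambda\Lambda^{\mathrm T}+rE)^{-1}\|\le1$,

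$$
\|F(z)+\Lambda d\|=\|r(\Lambda\Lambda^{\mathrm T}+rE)^{-1}F(z)\|\le c^2r^2+\theta cr.
$$

It remains to add the estimate $\|F(z+d)-F(z)-\Lambda d\|\le\theta cr$. ∎

The next two propositions assume no regularity at all. The reason is that the middle inequality of (3.4) acts as an error bound along the iterates.

**Proposition 3.1** *Every successful run either stops at a solution of (1.1) or converges to one Q-superlinearly. In the Lipschitzian case, the convergence is Q-quadratic.*

**Proof.** If the run stops with $r_k=0$, then $k\ge1$ and $z^k\in Z$ by (3.4). Suppose it is infinite. By (3.4), $\{z^k\}$ converges to some $z^*\in Z$ with $F_J(z^*)=0$. The error $e_k=\|z^k-z^*\|$ satisfies $e_k\le2r_k/\sqrt{r_0}$, and $r_k=O(e_k)$ because $F_J$ is locally Lipschitzian. It therefore suffices to establish the rates for $\{r_k\}$.

Taking $v=z^*-z^k$ in (3.2), we get

$$
\|F_J(z^k)+F_J'(z^k)d^k\|\le o(e_k)+\sqrt{r_k}\,e_k=o(r_k).
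$$

Since $\|d^k\|=O(r_k)$ and $F_J'$ is continuous, it follows that $r_{k+1}=o(r_k)$.

In the Lipschitzian case, the singular values of $F_J'(z^k)$ differ from those of $F_J'(z^*)$ by $O(e_k)=O(r_k)$. Thus, for large $k$, each is either $O(r_k)$ or bounded away from zero. So there is $c$ such that $z^k$ is $c$-regular for all large $k$. Lemma 3.1, with $\theta=O(r_k)$, gives $r_{k+1}=O(r_k^2)$. ∎

Nor can a run spend many steps making slow progress, even if it eventually ends in a rejection.

**Proposition 3.2** *Suppose that $r_0\le1$ and that $F_J'$ is Lipschitzian with constant $L$ on the closed ball of radius $2\sqrt{r_0}$ about $z^0$. For $\varepsilon\in(0,1/2]$, put*

$$
k_L=\lceil1+2\log_2(5L+4)\rceil,\qquad p=\lceil\log_{3/2}\log_2(1/\varepsilon)\rceil.
$$

*Then, within its first $k_L+p+1$ steps, the run either rejects a step or produces an iterate with $\|R(z^k)\|\le\varepsilon$.*

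**Proof.** We may assume that $z^{k_L+p+1}$ is generated, since otherwise the run has rejected a step or stopped at a solution. For $k<k_L+p$, take $v=z^{k+2}-z^k$ in (3.2). By (3.3) and (3.4),

$$
r_{k+1}\le r_{k+2}+\frac L2\|v\|^2+\sqrt{r_k}\,\|v\|+\frac L2\|d^k\|^2
\le\frac{r_{k+1}}2+\frac{5L}{2}\,\frac{r_k^2}{r_0}+\frac{2r_k^{3/2}}{r_0^{1/2}}.
$$

For $q_k=r_k/r_0\le1$, this gives $q_{k+1}\le(5L+4)q_k^{3/2}$. With $a=(5L+4)^2$, we obtain $aq_{k+1}\le(aq_k)^{3/2}$. Moreover, $aq_{k_L}\le a2^{-k_L}\le1/2$. Hence

$$
\|R(z^{k_L+p})\|\le r_{k_L+p}\le aq_{k_L+p}\le2^{-(3/2)^p}\le\varepsilon. \qquad ∎
$$

We now turn to the correct index set. The argument under (B) is related to the constant rank property of Behling and Iusem [2].

**Proposition 3.3** *Assume (A) or (B). If $z^0$ is close enough to $\bar z$ and $\bar F(z^0)\ne0$, then the run with $J=\bar J$ is successful. In the Lipschitzian case, its limit or last point $z^*$ satisfies $\|z^{k+1}-z^*\|\le C\|z^k-z^*\|^2$ at every step, with $C$ independent of $z^0$ and $k$.*

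**Proof.** We first show that, for some $c$, all $z$ near $\bar z$ with $r=\|\bar F(z)\|>0$ are $c$-regular for $\bar F$. The distance requirement follows from (2.5) or from (B). For the singular values, the Courant–Fischer theorem shows that it is enough to find a subspace $X$, possibly depending on $z$, such that

$$
\|\bar F'(z)v\|\le cr\|v\|\quad(v\in X),\qquad \|\bar F'(z)v\|\ge\|v\|/c\quad(v\in X^\perp). \tag{3.5}
$$

Under (A), take $X=K$. For $v=(0,\eta)\in K$, we have

$$
\bar F'(z)v=\big(-(G'(x)-G'(\bar x))^{\mathrm T}\eta,\,0,\,0\big).
$$

Since $G'$ is locally Lipschitzian and $\|x-\bar x\|\le Mr$ by (2.5), the first inequality in (3.5) holds. The second follows from injectivity of $\bar F'(\bar z)$ on $K^\perp$ and continuity of $\bar F'$.

Under (B), let $\hat z$ be a zero of $\bar F$ nearest to $z$, and take $X=\ker\bar F'(\hat z)$. As $\|\hat z-\bar z\|\le2\|z-\bar z\|$, the error bound in (B) is valid around $\hat z$. Let $v\in X^\perp$ be a unit vector, and let $y_t$ be a zero of $\bar F$ nearest to $\hat z+tv$. The vectors $(y_t-\hat z)/t$ have norm at most 2, and any of their accumulation points $u$ as $t\downarrow0$ belongs to $X$. Dividing the error bound at $\hat z+tv$ by $t$ and passing to the limit gives

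$$
1\le\|v-u\|\le M\|\bar F'(\hat z)v\|.
$$

Since $\|\bar F'(z)-\bar F'(\hat z)\|=O(\|z-\hat z\|)=O(r)$, (3.5) follows with $c$ independent of $z$.

Next choose $\delta>0$ such that the following hold on the closed ball of radius $\delta$ about $\bar z$:

- $w_j>0$ for all $j\notin\bar J$;
- every point that is not a zero of $\bar F$ is $c$-regular and has $c^2r+2c\theta\le1/2$.

This is possible because $r$ and $\theta$ tend to zero as $z\to\bar z$. Let $z^0$ satisfy $\|z^0-\bar z\|+2cr_0\le\delta$ and $c\sqrt{r_0}\le1$.

Suppose that $z^0,\dots,z^k$ have been generated, lie in the ball, and $r_k>0$. Lemma 3.1 gives $\|d^i\|\le cr_i\le c2^{-i}r_0$ for $i\le k$. So $z^k+d^k$ lies in the ball, and the third condition of (3.3) holds. The first two follow from Lemma 3.1 and the choice of $\delta$ and $z^0$. By induction, the run is successful.

Finally, $\|z^k-z^*\|\le2cr_k$ and $r_k=O(\|z^k-z^*\|)$. In the Lipschitzian case, Lemma 3.1 also gives $r_{k+1}=O(r_k^2)$. The constants here are independent of $z^0$ and $k$, which proves the last assertion. ∎

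## 4 A Method That Requires Only Weak Noncriticality

Near $\bar z$, the components of $w$ indexed by $\bar J$ are smaller than all the others. Sorting therefore produces a chain of $m+1$ candidates that contains $\bar J$. We go up this chain, moving on only after a rejection. Nested working sets were used, in a different way, in Wright's SQP method [17]. Our first candidate comes from the identification technique of Facchinei, Fischer and Kanzow [7].

**Algorithm 4.1** *Preliminary step.* Given $z^0$, stop if $R(z^0)=0$.

*Initialization step.* For each $i=1,\dots,m$, put into $J_0$ the index of the smaller of $w_i(z^0)$ and $w_{m+i}(z^0)$. Order the remaining indices $j_1,\dots,j_m$ so that

$$
w_{j_1}(z^0)\le\dots\le w_{j_m}(z^0).
$$

Break all ties in favor of the smaller index. Set $J_s=J_0\cup\{j_1,\dots,j_s\}$. Let $s_0$ be the number of $l$ such that $w_{j_l}(z^0)\le\|R(z^0)\|^{1/3}$.

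*Main step.* Starting with $s=s_0$, perform the run from $z^0$ with $J=J_s$. If it rejects a step, increase $s$ by one and restart from $z^0$. If the run with $s=m$ rejects a step, report failure.

All runs are well defined, since $\|F_{J_s}(z^0)\|\ge\|F_{J_0}(z^0)\|=\|R(z^0)\|>0$. Each step solves one positive definite linear system of order $n+m$ and evaluates the data at one new point.

**Theorem 4.1** *Let $\Phi$ be of class $C^1$ and $G$ of class $C^2$. Let $\bar z$ be a solution of (1.1) that is weakly noncritical or satisfies (B). Then, for every neighborhood $V$ of $\bar z$, there are a neighborhood $U$ of $\bar z$ and a constant $C$ such that the following hold for every $z^0\in U\setminus Z$.*

*(a) Algorithm 4.1 does not fail, it rejects at most $|I_0|$ steps, and its iterates remain in $V$. Its last run either stops at a solution $z^*\in V$ or converges Q-superlinearly to a solution $z^*\in V$. The convergence is Q-quadratic in the Lipschitzian case. If $\bar z$ is isolated, then $z^*=\bar z$.*

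*(b) In the Lipschitzian case, for every $\varepsilon\in(0,1/2]$, an iterate with $\|R(z)\|\le\varepsilon$ is obtained after solving at most*

$$
(|I_0|+1)\big(C+\log_{3/2}\log_2(1/\varepsilon)\big)
$$

*linear systems, counting those of all runs.*

*(c) If (2.2) also holds, then no step is rejected and $z^*=\bar z$. In the Lipschitzian case, $\|z^{k+1}-\bar z\|\le C\|z^k-\bar z\|^2$ then holds at every step.*

**Proof.** Choose $\gamma>0$ smaller than every positive component of $w(\bar z)$. For $z^0$ near $\bar z$,

$$
w_j(z^0)<\gamma\ \ (j\in\bar J),\qquad w_j(z^0)>\gamma\ \ (j\notin\bar J),\qquad \|R(z^0)\|^{1/3}<\gamma.
$$

Since $\bar J$ is admissible, it follows that $J_0\subset\bar J$. The other $|I_0|$ elements of $\bar J$ come first in the list $j_1,\dots,j_m$. Hence

$$
J_{|I_0|}=\bar J,\qquad s_0\le|I_0|.
$$

By Proposition 3.3, the run with $s=|I_0|$ is successful if it is reached. So the algorithm performs at most $|I_0|+1$ runs, all with $J_s\subset\bar J$, and the last one is successful.

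Let $V_0\subset V$ be a closed ball about $\bar z$, chosen to contain no other solution if $\bar z$ is isolated. Shrink $U$ so that, for $z^0\in U$, we have $\|\bar F(z^0)\|\le1$ and the closed ball of radius $2\|\bar F(z^0)\|^{1/2}$ about $z^0$ lies in $V_0$. Each run performed has $r_0\le\|\bar F(z^0)\|$, so by (3.4) its iterates lie in $V_0$. Proposition 3.1 now gives (a).

For (b), apply Proposition 3.2 to each run, with $L$ a Lipschitz constant of $\bar F'$ on $V_0$. This constant serves for every $J_s\subset\bar J$.

Under (2.2), $\bar z$ is isolated, and for $j\in\bar J$ we have

$$
w_j(z^0)=O(\|z^0-\bar z\|)=O(\|R(z^0)\|^{1/2}).
$$

Thus $w_j(z^0)\le\|R(z^0)\|^{1/3}$ for $z^0$ near $\bar z$, and so $s_0=|I_0|$. Proposition 3.3 gives (c). ∎

By Proposition 2.1, part (c) applies under the hypotheses of [13, Theorem 4.1]. Parts (a) and (b) apply under weak regularity alone, under noncriticality alone, and under SOC alone.

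The last run may have $J_s\ne\bar J$. In that case the constant in its asymptotic rate may depend on $z^0$. The bound in (b) is uniform in $z^0$, but it concerns the residual rather than the distance to $Z$.

One cannot require $z^*=\bar z$ in general. In Example 2.1, take $\Phi(x)=\exp(-1/x^2)\sin(1/x)$. The solutions $(1/(j\pi),0)$ are weakly noncritical and tend to $\bar z$, so no method can be attracted to each of these solutions, and also to $\bar z$, from a full neighborhood.

## 5 Necessity of Weak Noncriticality

In this section the data are of class $C^\infty$. By a *method* we mean a sequence of Borel measurable rules generating points $z^k=(x^k,\mu^k)$. The point $z^{k+1}$ is computed from $z^0$, a random seed, and the values and derivatives of all orders of $\Phi$ and $G$ at $x^0,\dots,x^k$.

The rules may be arbitrarily expensive, and they may be designed for one particular linearization. Trial points and other auxiliary points are counted among the $z^k$. A method that stops repeats its last point. Algorithm 4.1 is a method in this sense.

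**Definition 5.1** A method is *locally superlinear* at a solution $\bar z$ if, for every neighborhood $V$ of $\bar z$ and all $z^0$ close enough to $\bar z$, with positive probability

$$
\liminf_{k\to\infty}\,(\operatorname{dist}(z^k,Z\cap V))^{1/k}=0.
$$

This is a weak requirement. The displayed relation holds whenever a scheme with boundedly many evaluation points per iteration converges R-superlinearly to a solution in $V$.

We shall hide the zero of a flat scalar function inside a KKT system. That zeros of infinite multiplicity obstruct superlinear convergence for scalar equations is known from Sikorski and Trojan [16]. We need a version for randomized methods and almost all starting points, and we prove it directly.

For $\omega\in\{0,1\}^{\mathbf N}$ and $j\ge0$, put

$$
\tau_j=\sum_{i=1}^j2\omega_i3^{-i},\qquad \tau=\lim_{j\to\infty}\tau_j\in[0,1],\qquad T_j=\tau_j+3^{-j}\left[-\tfrac13,\tfrac43\right].
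$$

The two possible intervals $T_{j+1}$, for given $\omega_1,\dots,\omega_j$, are disjoint and contained in $T_j$. Since $0\le\tau-\tau_j\le3^{-j}$,

$$
|t-\tau|\ge3^{-j-1}\quad\text{for all } t\notin T_j. \tag{5.1}
$$

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $-1$ on $(-\infty,-1/3]$, to $0$ on $[0,1]$, and to $1$ on $[4/3,\infty)$. Define

$$
\varphi_\omega(t)=\sum_{j=0}^\infty3^{-j^2}\psi\big(3^j(t-\tau_j)\big).
$$

**Lemma 5.1** *The function $\varphi_\omega$ is nondecreasing and of class $C^\infty$. Its only zero is $\tau$, and $\varphi_\omega'(\tau)=0$. If $t\notin T_j$, then $\varphi_\omega$ is determined near $t$ by $\omega_1,\dots,\omega_j$.*

**Proof.** The series and all its termwise derivatives converge uniformly in $(\omega,t)$. Each term is nondecreasing and vanishes at $\tau$ together with its derivative. If $t\ne\tau$, then $t\notin T_j$ for large $j$, and the corresponding terms are nonzero at $t$. No two terms have opposite signs, so $\varphi_\omega(t)\ne0$.

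Finally, let $t\notin T_j$. Near $t$, each term with index $i\ge j$ equals $\pm3^{-i^2}$, where the sign depends only on the side of $T_j$ on which $t$ lies. The earlier terms depend only on $\omega_1,\dots,\omega_j$. ∎

The next lemma embeds $\varphi_\omega$ in a KKT system in such a way that no branch of the complementarity conditions offers an easier solution nearby.

**Lemma 5.2** *Suppose that $(H,D,I_+,I_0,N)$ is not weakly noncritical. Then there are vectors $\xi,v,g\in\mathbf R^n$ with $\|\xi\|=1$, an affine mapping $G$ and an open set $V$ such that, for every $\omega$, system (1.1) with*

$$
\Phi(x)=Hx+g+\varphi_\omega(\langle\xi,x\rangle)\,v \tag{5.2}
$$

*has the following properties.*

*(a) It has a solution $\bar z\in V$ with the given linearization.*

*(b) Every solution $(x,\mu)\in V$ satisfies $\langle\xi,x\rangle=\tau$.*

*If $H$ is symmetric, one can take $v=\xi$.*

**Proof.** Let $(\xi,\eta)$ solve (2.3) with $\|\xi\|=1$. For $I_+\subset P\subset I$, let $W_P$ be the image of the linear mapping

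$$
\ker D_P\times\operatorname{im}D_P^{\mathrm T}\to\mathbf R^n,\qquad(x,u)\mapsto Hx-u.
$$

Its domain has dimension $n$, and its kernel contains $(\xi,D^{\mathrm T}\eta)\ne0$. So $W_P$ is a proper subspace of $\mathbf R^n$. Choose $v$ outside the union of these finitely many subspaces.

If $H$ is symmetric, then $\xi$ is orthogonal to every $W_P$, so $v=\xi$ is a valid choice. Indeed, $D_P\xi=0$, and $\langle\xi,Hx\rangle=\langle\eta,Dx\rangle=0$ for $x\in\ker D_P$.

Fix $\beta>\|D\xi\|+\|\eta\|$. Let $b\in\mathbf R^m$ have components $\beta$ on $N$ and $0$ elsewhere. Let $\nu\in\mathbf R^m$ have components $\beta$ on $I_+$ and $0$ elsewhere. Define

$$
G(x)=Dx+b,\qquad g=D^{\mathrm T}\nu,\qquad V=\{(x,\mu)\mid\mu_{I_+}>0,\ G_N(x)>0\}.
$$

Then

$$
\Psi(x,\mu)=Hx-D^{\mathrm T}(\mu-\nu)+\varphi_\omega(\langle\xi,x\rangle)\,v.
$$

By (2.3) and the choice of $\beta$, the point $\bar z=(\tau\xi,\nu+\tau\eta)$ is a solution in $V$ with index sets $I_+,I_0,N$. Since $\varphi_\omega'(\tau)=0$, it has the given linearization. This proves (a).

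Let $(x,\mu)\in V$ be any solution, and put $P=\{i\mid\mu_i>0\}$. Complementarity gives $G_P(x)=0$. By the definition of $V$, we get $I_+\subset P\subset I$, and hence $D_Px=0$. Moreover, $\mu-\nu$ vanishes outside $P$. So $\Psi(x,\mu)=0$ implies that $\varphi_\omega(\langle\xi,x\rangle)v\in W_P$. Since $v\notin W_P$, the scalar factor is zero, and Lemma 5.1 gives (b). ∎

**Theorem 5.1** *Suppose that $(H,D,I_+,I_0,N)$ is not weakly noncritical, and let any method be given. Then there are a $C^\infty$ mapping $\Phi$, an affine mapping $G$, a solution $\bar z$ of (1.1) with this linearization, and a neighborhood $V$ of $\bar z$, such that for Lebesgue almost every $z^0$, with probability one,*

$$
\operatorname{dist}(z^k,Z\cap V)\ge27^{-k}\quad\text{for all large } k. \tag{5.3}
$$

*If $H$ is symmetric, one can take $\Phi=f'$. If $H$ is also positive semidefinite, $f$ can be taken convex.*

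**Proof.** Apply the method to the systems of Lemma 5.2, with the digits of $\omega$ chosen by independent fair coin tosses. For now, fix $z^0$ and the seed. Put $t_k=\langle\xi,x^k\rangle$, $\ell_{-1}=0$ and

$$
\ell_k=\min\{j>\ell_{k-1}\mid t_k\notin T_j\},
$$

where $\min\emptyset=\infty$.

We claim that if $\ell_k(\omega)<\infty$ and $\omega'$ shares its first $\ell_k(\omega)$ digits with $\omega$, then $\ell_0,\dots,\ell_k$ and $z^0,\dots,z^{k+1}$ are the same for $\omega'$ as for $\omega$. This is trivial for $k=-1$. Assume it for $k-1$. Then $\ell_0,\dots,\ell_{k-1}$ and $z^0,\dots,z^k$ agree. The intervals $T_j$ agree for $j\le\ell_k(\omega)$, so $\ell_k$ agrees too. For each $i\le k$ we have $t_i\notin T_{\ell_i}$, so Lemma 5.1 shows that the two mappings (5.2) coincide near $x^i$. Hence $z^{k+1}$ agrees, which proves the claim.

Consequently, the event $\{\ell_{k-1}<\infty\}$ is a countable disjoint union of events of the following form: the first $j$ digits are prescribed, $\ell_{k-1}=j$, and $t_k$ is constant. Conditionally on such an event, $T_{j+i}$ is equally likely to be any of $2^i$ disjoint intervals. For $i\ge1$, the inequality $\ell_k>j+i$ requires $t_k\in T_{j+i}$, so its conditional probability is at most $2^{-i}$.

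It follows that all $\ell_k$ are almost surely finite, and that the conditional expectation of $(4/3)^{\ell_k-\ell_{k-1}}$ is at most

$$
\sum_{i=1}^\infty2^{-i}(4/3)^i=2.
$$

By induction, the expectation of $(4/3)^{\ell_k}$ is at most $2^{k+1}$. Markov's inequality gives

$$
\operatorname{Prob}(\ell_k\ge3k)\le2^{k+1}(3/4)^{3k}=2\,(27/32)^k.
$$

By the Borel–Cantelli lemma, almost surely $\ell_k+1\le3k$ for all large $k$. For such $k$, Lemma 5.2(b) and (5.1) yield

$$
\operatorname{dist}(z^k,Z\cap V)\ge|t_k-\tau|\ge3^{-\ell_k-1}\ge27^{-k}.
$$

The event that $|t_k-\tau|\ge27^{-k}$ for all large $k$ is jointly measurable in $\omega$, $z^0$ and the seed. We have shown that it holds for almost every $\omega$ whenever the other two are fixed. By Fubini's theorem, there is an $\omega$ for which it holds for almost all $z^0$ and almost all seeds. This proves (5.3).

If $H$ is symmetric, take $v=\xi$. Then (5.2) is the gradient of

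$$
f(x)=\tfrac12\langle Hx,x\rangle+\langle g,x\rangle+\int_0^{\langle\xi,x\rangle}\varphi_\omega(t)\,dt.
$$

Since $\varphi_\omega$ is nondecreasing, $f$ is convex when $H$ is positive semidefinite. ∎

**Corollary 5.1** *For a given linearization, the following are equivalent.*

*(i) It is weakly noncritical.*

*(ii) Algorithm 4.1 is locally superlinear at every solution with this linearization of every $C^\infty$ system (1.1).*

*(iii) Some method is locally superlinear at all these solutions.*

**Proof.** Theorem 4.1 shows that (i) implies (ii), which implies (iii). Theorem 5.1 shows that (iii) fails if (i) does. ∎

## 6 Comparison with Other Newton-Type Methods

*Active-set methods.* Daryina, Izmailov and Solodov [5] extended [13] to mixed complementarity problems. They apply the Gauss–Newton method to an overdetermined system corresponding to our $\bar F(z)=0$, and we take this system from their work. They assume full column rank of its Jacobian, together with an error bound to identify the index sets. Theorem 4.1 needs neither assumption. Identification followed by the solution of a reduced equation with possibly nonisolated solutions appears in [4], for monotone complementarity problems.

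*Methods with a correction step.* The closest result that avoids error bounds is that of Feng, Ding and Li [9], in the more general setting of semidefinite programming. For (1.1), their hypotheses become either linear independence of the active gradients with the positive form of SOC, or linear independence of the strongly active gradients with strong second-order sufficiency. In both cases SOC holds, and SOC alone suffices for Theorem 4.1. Their correction step also uses a threshold that must suit the unknown solution, whereas Algorithm 4.1 requires no such choice.

Bao, Ding, Feng and Li [1] study injectivity of the derivative along the active stratum, which corresponds to $\ker\bar F'(\bar z)=\{0\}$. They show that without it every element of the Clarke Jacobian is singular. Weak noncriticality allows the larger kernel $K$, and Theorem 5.1 is not restricted to semismooth Newton methods.

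*Methods with constrained subproblems.* Stabilized SQP converges superlinearly under second-order sufficiency [10]. The LP-Newton method [6] and the constrained Levenberg–Marquardt method converge quadratically under noncriticality [11]. Theorem 4.1 has a strictly weaker hypothesis than these results and uses only linear systems, at the cost of at most $|I_0|$ restarts. When $I_0=\emptyset$, weak noncriticality coincides with noncriticality, and Corollary 5.1 shows that this classical condition cannot be relaxed in terms of the linearization.

*Assumptions beyond the linearization.* Fast convergence is also known under the piecewise error bound [11], under Hölderian error bounds for proximal Newton-like methods [15], and by deflation at isolated zeros of analytic systems [12]. None of these hypotheses holds in Example 2.2. On the other hand, they can hold when weak noncriticality fails, and we do not claim that Theorem 4.1 contains those results. This is consistent with Corollary 5.1, which concerns only guarantees that can be read off from the linearization.

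We close with a remark on globalization. From any starting point, Algorithm 4.1 either fails after finitely many steps or, by Proposition 3.1, reaches a solution finitely or superlinearly. Let $\{u^l\}$ be a sequence generated by any outer scheme, and suppose that one of its accumulation points is a weakly noncritical solution. Start Algorithm 4.1 from $u^1,u^2,\dots$ in turn, moving to the next point after each failure. By Theorem 4.1, only finitely many failures occur. The combined process therefore terminates at a solution of (1.1) or converges to one Q-superlinearly.

## References

[1] C. Bao, C. Ding, F. Feng, and J. Li. Stratification for nonlinear semidefinite programming. arXiv:2601.08362, 2026.

[2] R. Behling and A. Iusem. The effect of calmness on the solution set of systems of nonlinear equations. *Mathematical Programming*, 137:155–165, 2013.

[3] J.F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Applied Mathematics and Optimization*, 29:161–186, 1994.

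[4] H. Dan, N. Yamashita, and M. Fukushima. A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. *Mathematics of Operations Research*, 27:743–753, 2002.

[5] A.N. Daryina, A.F. Izmailov, and M.V. Solodov. A class of active-set Newton methods for mixed complementarity problems. *SIAM Journal on Optimization*, 15:409–429, 2004.

[6] F. Facchinei, A. Fischer, and M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming*, 146:1–36, 2014.

[7] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9:14–32, 1998.

[8] J.-Y. Fan and Y.-X. Yuan. On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption. *Computing*, 74:23–39, 2005.

[9] F. Feng, C. Ding, and X. Li. A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814, 2024.

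[10] D. Fernández and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Mathematical Programming*, 125:47–73, 2010.

[11] A. Fischer, M. Herrich, A.F. Izmailov, and M.V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. *Computational Optimization and Applications*, 63:425–459, 2016.

[12] M. Giusti and J.-C. Yakoubsohn. Approximation numérique de racines isolées multiples de systèmes analytiques. arXiv:1809.05446, 2018.

[13] A.F. Izmailov and M.V. Solodov. Karush–Kuhn–Tucker systems: regularity conditions, error bounds and a class of Newton-type methods. *Mathematical Programming*, 95:631–650, 2003.

[14] A.F. Izmailov and M.V. Solodov. *Newton-Type Methods for Optimization and Variational Problems.* Springer, Cham, 2014.

[15] C.-p. Lee and S.J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

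[16] K. Sikorski and G.M. Trojan. Asymptotic near optimality of the bisection method. *Numerische Mathematik*, 57:421–433, 1990.

[17] S.J. Wright. Modifying SQP for degenerate problems. *SIAM Journal on Optimization*, 13:470–497, 2002.

[18] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementum*, 15:239–249, 2001.
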